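# Streaming Summarization Beyond Submodularity: One Optimal Sieve for All Statistical Objectives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How good a summary can be extracted from a stream, when the measure of quality is up to the user? For monotone submodular utilities and one pass, the answer is half of the optimum. Other utilities have each needed their own algorithm and their own lower bound. We answer the question for all *statistical objectives*, which score $k$ items by an arbitrary continuous function of the joint distribution of their features. For every such objective, every fixed $k$ and every number $p$ of passes, we give a formula for the optimal guarantee. One deterministic algorithm attains it up to an additive $\varepsilon$. It stores a number of items independent of the data size $n$, and consults the objective only after the stream has ended. Doing better takes $\Omega(n)$ bits in one pass and $n^{\Omega(1)}$ bits in $p$ passes, for any randomized algorithm. Our memory bound is doubly exponential in $k$, which we prove to be unavoidable.

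**Keywords:** Data summarization; Streaming algorithms; Dichotomy theorems

## 1. INTRODUCTION

Choosing a few items to stand for a large data set is a basic task of data mining. What makes a choice good depends on the application: the items may have to cover the data, be informative, or differ from each other. When the data arrives as a stream, most items must be dropped before their usefulness is known.

Badanidiyuru, Mirzasoleiman, Karbasi and Krause [3] showed that for monotone submodular utilities this costs at most a factor of $2+\varepsilon$. Their SIEVE-STREAMING algorithm runs several keep-or-discard filters side by side, in memory that does not grow with the stream. The factor later turned out to be optimal [9, 16].

Is the optimality of such simple filters a special feature of submodularity? We show that it is a general law. We consider all objectives that depend continuously on the joint distribution of the features of the selected items. This class contains the additively decomposable utilities of [3] on quantized features, determinants, entropy, mutual information and distance-based diversity. It is closed under continuous combinations, and requires neither monotonicity nor submodularity.

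For all these objectives, streaming has just one obstacle. A valuable item may arrive in a crowd of items that look the same in the light of what came before, so that the algorithm is left with another member of the crowd. We express the resulting loss as a threshold $\theta_p$, whose definition involves only conditional distributions, and prove the following.

- A single algorithm, FORECAST-SIEVE, reaches $\theta_p$ for all objectives simultaneously, storing a number of items independent of the data size.
- No $p$-pass algorithm with $n^{o(1)}$ bits exceeds $\theta_p$, even if it is tailored to the objective and only estimates the optimal value.
- The thresholds converge to a limit $\theta_\infty$. Exceeding it requires passes times memory to be $\Omega(n)$.

Thus randomization, evictions and arbitrary sketches never improve on the worst-case guarantee of deterministic sieves. The result is a classification for fixed $k$ and additive error. Its constants are far too large for practical use.

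## 2. BACKGROUND AND RELATED WORK

**Tight bounds for particular objectives.** Norouzi-Fard et al. [16] proved that $1/2$ is optimal for one-pass submodular maximization when only feasible sets are queried, and gave a $p$-pass algorithm with ratio $1-(p/(p+1))^p-\varepsilon$. Feldman et al. [9] removed the query restriction. McGregor and Vu [15] showed that beating $1-1/e$ for coverage takes linear space in any constant number of passes.

Recently, Hajiaghayi, Mittal and Monemizadeh [12] settled the one-pass monotone ratios for matroids and knapsacks. They also proved a $p$-pass hardness of $1-1/e-\Omega(1/p)$, for memory subquadratic in $k$ and polynomially many queries. Outside submodularity, tight or nearly tight bounds are known for the Euclidean diameter [1] and for composable coresets of size $\mathrm{poly}(k)$ for determinants [14]. These works use far less memory than we do as a function of $k$, but each relies on the structure of its objective.

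**Classification theorems.** Streaming dichotomies are known for constraint satisfaction, both for sketching [5] and for many passes [8]. There the stream consists of constraints, while here it consists of the candidates to be selected. We know of no earlier classification of summarization objectives. Our threshold is related in spirit to the symmetry gap [17] and the correlation gap [2].

**Origins of the techniques.** Parallel sieves and the sampling of an evaluation set come from [3]. Hiding optimal items among look-alikes underlies [9, 15, 16]. Our decoys are a variant of the decoupled tangent sequences of probability theory [6]. The discarding rule combines sunflower-style reduction [7] with calibration in the sense of [13], and one summary that serves all objectives parallels omniprediction [10]. Ramsey's theorem also bounds the memory of the knapsack algorithm in [12]. Our lower bounds use pass elimination [11] and multiparty disjointness [4].

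## 3. STREAMING STATISTICAL MAXIMIZATION

Fix $k\ge2$ and an alphabet $\Sigma$ of size $a\ge 2$. The data consists of rows $x_1,\dots,x_n\in\Sigma^d$, which arrive in an arbitrary order, the same in every pass. Rows at different positions count as distinct.

The *profile* of $k$ rows $y_1,\dots,y_k$ is the law of $(y_1(e),\dots,y_k(e))$ for a uniformly random column $e\in[d]$. A *statistical objective* is a continuous function $\Phi$ from distributions on $\Sigma^k$ to $[0,1]$ that is invariant under permuting the $k$ coordinates. We put

$$f(S)=\Phi(\text{profile of }S),\qquad \mathrm{OPT}=\max_{|S|=k}f(S).$$

The constraint $|S|\le k$ is modeled by letting $\Phi$ maximize over subtuples. Distances between distributions are in total variation, and $\omega$ denotes the modulus of continuity of $\Phi$.

An $s$-bit algorithm retains $s$ bits between rows, and must succeed with probability $2/3$ on streams of at most $n$ rows. In lower bounds it also has unlimited computation, knows its position in the stream, and may reread a random tape for free.

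**Targets, forecasts and decoys.** The following definition describes a typical column of a difficult stream. There are $T=pk$ rounds. Round $t=(r-1)k+i$, also written $(r,i)$, is the moment when pass $r$ meets the $i$-th optimal row. We write $i(t)=i$.

**DEFINITION 3.1.** A *$p$-pass scenario* consists of

- jointly distributed finite-valued random variables: *targets* $X_1,\dots,X_k\in\Sigma$ and *disclosures* $W_1,\dots,W_T$;
- a set of *crowded* rounds, such that in every uncrowded round $t$ the target $X_{i(t)}$ is a function of $W_{\le t}$.

The *forecast* $\pi_t$ is the conditional law of $X_{i(t)}$ given $W_{\le t}$. Each crowded round $t$ has infinitely many *decoys*. Given $(X,W)$, all decoys are independent, and those of round $t$ have law $\pi_t$. The *pool* consists of all decoys and of those targets that have an uncrowded round. A *pool profile* is the joint law of $k$ distinct members of the pool.

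For a scenario $\mathcal M$, let $\mathrm{val}(\mathcal M)$ be $\Phi$ of the law of $(X_1,\dots,X_k)$. Let $\mathrm{pool}(\mathcal M)$ be the maximum of $\Phi$ over its finitely many pool profiles. For $c\le\max\Phi$, define

$$\theta_p(c)=\inf\{\mathrm{pool}(\mathcal M):\ \mathcal M\text{ is a $p$-pass scenario with }\mathrm{val}(\mathcal M)\ge c\}.\tag{1}$$

**THEOREM 3.2 (Main theorem).** *Fix a statistical objective, $p\ge1$, $c\le\max\Phi$ and $\varepsilon>0$.*

- *(a) A deterministic $p$-pass algorithm, storing a number of rows independent of $n$ and $d$, finds $S$ with $f(S)\ge\theta_p(c)-\varepsilon$ whenever $\mathrm{OPT}\ge c$. A randomized version with $O(\log n\log 2d)$ bits does so whenever $\mathrm{OPT}\ge c+\varepsilon$, and estimates $f(S)$ within $\varepsilon$.*
- *(b) Suppose $\theta_p(c)+\varepsilon<c-\varepsilon$. Every randomized $p$-pass algorithm that finds $S$ with $f(S)>\theta_p(c)+\varepsilon$ whenever $\mathrm{OPT}\ge c-\varepsilon$ needs $\Omega(n^{2/(3^p-1)})$ bits. So does every $p$-pass algorithm that distinguishes $\mathrm{OPT}\ge c-\varepsilon$ from $\mathrm{OPT}\le\theta_p(c)+\varepsilon$. This holds already for $d=O(\log n)$.*

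In terms of ratios, let $\alpha_p=\inf \mathrm{pool}(\mathcal M)/\mathrm{val}(\mathcal M)$ over $p$-pass scenarios of positive value. Then a constant number of rows suffices for $\alpha_p\mathrm{OPT}-\varepsilon$, and every ratio above $\alpha_p$ needs polynomial memory.

Up to any desired error, (1) is a finite-dimensional optimization problem.

**PROPOSITION 3.3.** *Restricting each disclosure to $(\lceil 2ka/\delta\rceil+1)^a$ values raises (1) by at most $\omega(\delta)$.*

Finally, call a one-pass scenario *static* if $W_2,\dots,W_k$ are constant, so that all forecasts use the same information. Define $\theta_\infty$ and $\alpha_\infty$ by taking the infima over static scenarios. Section 6 shows that these govern algorithms with many passes.

## 4. APPLICATIONS

We illustrate the formula on the two kinds of objective studied in [3].

### 4.1 Exemplars and coverage

Let the columns be evaluation points, and let $x(e)\in\Sigma\subset[0,1]$ be the quantized saving at point $e$ when $x$ is an exemplar. The utility $f(S)$ is the average of $\max_{x\in S}x(e)$. The case $\Sigma=\{0,1\}$ is maximum coverage.

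**PROPOSITION 4.1.** *For this objective $\alpha_1\ge1/2$. For coverage, $\limsup_{k\to\infty}\alpha_p\le1-(p/(p+1))^p$.*

So the formula recovers the constant of SIEVE-STREAMING, and matches the multi-pass algorithm of [16].

### 4.2 Determinants and active sets

Let $\Sigma\subset[-1,1]$, and let $K_S$ be the Gram matrix of the selected rows, with entries $\frac1d\sum_e x(e)y(e)$. The objective $\det K_S$ of determinantal point processes is neither submodular nor decomposable. Put

$$\mu_k=\max_{q\in[k]}(k/q)^q\le e^{k/e}.$$

**PROPOSITION 4.2.** *For $f(S)=\det K_S$, the infimum of $\alpha_\infty$ over finite alphabets $\Sigma\subset[-1,1]$ is exactly $1/\mu_k$.*

Hence constantly many passes and stored rows give $\mathrm{OPT}/\mu_k-\varepsilon$ in every dimension, and the factor cannot be improved. For the active set objective $\frac12\ln\det(I+\sigma^{-2}K_S)$, the same proof gives an additive loss of at most $k/(2e)+\varepsilon$.

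## 5. THE FORECAST-SIEVE ALGORITHM

We build the algorithm in three steps. We first identify groups of rows that behave like decoys. We then design a sieve for one round, assuming that the earlier disclosures are known. Finally we remove this assumption. Fix $\delta\in(0,1]$ and set

$$g=\lceil 2ka/\delta\rceil,\qquad \rho=(g+1)^a,\qquad m=8g^2\rho^T,\qquad K=(2m)^{4m^2}.$$

### 5.1 Crowds behave like decoys

A *soft row* $v$ assigns to each column $e$ a distribution $v(e,\cdot)$ on $\Sigma$. An ordinary row assigns point masses. We use the inner product $\langle u,v\rangle=\mathbb E_e\sum_{z\in\Sigma} u(e,z)v(e,z)$, under which rows have norm one. The profile of $k$ soft rows is

$$P(v_1,\dots,v_k)(z)=\mathbb E_e\prod_{b=1}^k v_b(e,z_b),\qquad z\in\Sigma^k.$$

A *crowd* is a set of rows whose pairwise inner products lie in an interval of length $1/(2m)$. An *$m$-crowd* is a crowd of $m$ rows. The mean $\bar R$ of a crowd $R$ is a soft row.

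**PROPOSITION 5.1.** *Let each of $v_1,\dots,v_k$ be either a row or the mean of an $m$-crowd. The rows must be distinct, but crowds may repeat. Then each mean can be replaced by a member of its crowd so that we obtain $k$ distinct rows with profile within $\delta/2$ of $P(v_1,\dots,v_k)$.*

### 5.2 Knowing the past helps

We represent the earlier disclosures by a partition $\mathcal P$ of the columns. Let $A_{\mathcal P}$ be the operator that averages over each cell. It is an orthogonal projection of rank $a|\mathcal P|$. Let $[v]$ be the partition that groups columns by the vector $(\lfloor g\,v(e,z)\rfloor)_{z\in\Sigma}$. It has at most $\rho$ cells. Writing $\vee$ for common refinement, we say that $v$ *explains* the row $x$ over $\mathcal P$ if

$$\|A_{\mathcal P\vee[v]}\,x-v\|\le 2\sqrt a/g.\tag{2}$$

In other words, $v$ is close to the forecast of $x$ given the past and the rounding of $v$ itself. Every row explains itself.

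**Algorithm 1** SIEVE-KNOW-PAST

```
Input: a partition P of the columns
1: Kept := ∅
2: for each arriving row x not already in Kept do
3:    if no m-crowd in Kept has a mean that explains x over P then
4:       add x to Kept
```

The *representatives* of this sieve are its kept rows and the means of the $m$-crowds among them.

**PROPOSITION 5.2.** *If $|\mathcal P|\le\rho^{T-1}$, then Algorithm 1 has the following guarantees.*

- *Once a row has been read, some representative explains it over $\mathcal P$. This representative is the row itself or the mean of a crowd.*
- *Fewer than $K$ rows are ever kept.*

### 5.3 Trying every past: The final algorithm

The relevant past is generated by the representatives that explained the optimal rows in earlier rounds. We do not know which these are. But a sieve has boundedly many representatives, so we can follow all of them.

**Algorithm 2** FORECAST-SIEVE

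```
1: start a copy of Algorithm 1 with depth 1 and the trivial partition
2: for each arrival of a row x during the p passes do
3:    for each copy started before this arrival (depth t, partition P) do
4:       feed x to the copy
5:       if t < T then
6:          for each new representative v of the copy do
7:             start a copy with depth t+1 and partition P ∨ [v]
8: return all kept rows
```

**THEOREM 5.3.** *FORECAST-SIEVE has the following guarantees.*

- *For any $k$ rows of the stream, there is a $p$-pass scenario whose target law is their profile, and each of whose pool profiles is within $\delta$ of the profile of $k$ distinct kept rows.*
- *It keeps at most $\exp\big((ka/\delta)^{O(apk)}\big)$ rows.*

The objective appears in neither the algorithm nor the theorem. It can be chosen after the data is gone, and optimized over the kept rows by exhaustive search.

## 6. BEYOND SIEVES

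### 6.1 Every scenario is a hard instance

Given a scenario, take $d$ independent copies of it, one per column. Targets and decoys then become random rows. We build streams $\sigma_{p+1},\dots,\sigma_1$, in which every row carries an index $i\in[k]$. Let $L_r$ be the length of $\sigma_r$, and put $N_r=s(100pL_{r+1})^2$ for an integer $s\geq1$.

Call $X_i$ *hidden* if round $(p,i)$ is crowded. In the *planted* case, $\sigma_{p+1}=(X_1,\dots,X_k)$. In the *unplanted* case, each hidden $X_i$ is replaced by a decoy of round $(p,i)$.

To obtain $\sigma_r$, replace each row $z$ of $\sigma_{r+1}$ by a *block* of rows with the same index $i$. If $(r,i)$ is crowded, the block consists of $N_r-1$ new decoys of that round, with $z$ inserted at a uniformly random position. Otherwise the block is $z$ alone.

**PROPOSITION 6.1.** *Run any $s$-bit, $p$-pass algorithm on $\sigma_1$.*

- *Its acceptance probabilities in the planted and unplanted cases differ by at most $0.02$.*
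- *If it outputs $k$ positions in the planted case, they include a hidden target with probability at most $0.02$.*

### 6.2 The benefit of further passes is limited

**THEOREM 6.2.** *For every statistical objective:*

- *For $p>k$,*
$$\theta_\infty(c)-\omega\Big(k\sqrt{k\ln a/(p-k)}\Big)\le\theta_p(c)\le\theta_\infty(c).$$
- *With $\theta_\infty$ in place of $\theta_p$, the tasks of Theorem 3.2(b) need $\Omega(n/p)$ bits, even when $p$ grows with $n$.*

### 6.3 The dependence on k is necessary

**PROPOSITION 6.3.** *For $\Sigma=\{0,1\}$ and every large $k$, there is a 17-Lipschitz objective with $\theta_p(0.95)\ge0.85$ for all $p$, for which the following holds. Finding a set of value at least $0.8$ whenever $\mathrm{OPT}=1$ takes $2^{2^{\Omega(k)}}/p$ bits in $p$ passes, on streams with $d,\log n\le 2^{O(k)}$.*

For fixed $p$, the constants in Theorem 3.2(a) must therefore be doubly exponential in $k$, whichever algorithm is used.

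## 7. CONCLUSIONS

For every statistical objective and every number of passes, formula (1) gives the best guarantee available in small memory, and one tree of sieves attains it. Two questions remain. Which objectives allow the threshold to be reached with $\mathrm{poly}(k)$ rows? And for $p\ge2$, what is the exact memory exponent between $\theta_p$ and $\theta_\infty$?

## APPENDIX

### A. The algorithm

**LEMMA A.1.** *Let $Z$ be a crowd of at most $2m$ rows. For all coefficients $\lambda_x$ that sum to zero, and all vectors $h$,*

$$\Big\|\sum_{x\in Z}\lambda_x x\Big\|^2\le2\sum_{x\in Z}\lambda_x^2,\qquad \sum_{x\in Z}\langle x-\bar Z,h\rangle^2\le2\|h\|^2 .$$

*Proof.* Let $\beta\in[0,1]$ be the smallest inner product in $Z$. The Gram matrix is $(1-\beta)I+\beta\mathbf 1\mathbf 1^\top+E$, where the entries of $E$ lie in $[0,1/(2m)]$. So $E$ has operator norm at most one, which gives the first bound.

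For the second, take $\lambda_x=\langle x-\bar Z,h\rangle$. These sum to zero, so $\sum\lambda_x^2=\langle\sum\lambda_xx,h\rangle\le(2\sum\lambda_x^2)^{1/2}\|h\|$. □

**Proof of Proposition 5.1.** Replace the means one at a time by independent uniform members of their crowds. Replacing $v_b=\bar R$ by $x$ changes the probability of $z\in\Sigma^k$ by $\langle x-\bar R,h_z\rangle$, where

$$h_z(e,y)=\mathbf 1[y=z_b]\prod_{b'\ne b}v_{b'}(e,z_{b'})$$

is formed from the current soft rows. This vector is independent of $x$ and has norm at most one. By Lemma A.1, the expected absolute change is at most $\sqrt{2/m}$.

Since $\rho\ge a^2$ and $T\ge k$, we have $m\ge8g^2a^{2k}$. The expected distance moved by the profile is therefore at most

$$\tfrac k2\,a^k\sqrt{2/m}\le k/(4g)\le\delta/16 .$$

By Markov's inequality it exceeds $\delta/2$ with probability at most $1/8$. Two of the final rows coincide with probability at most $k^2/m\le1/8$. Some outcome avoids both events. □

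**Proof of Proposition 5.2.** The first claim is immediate from the algorithm. For the second, recall Ramsey's theorem: if the pairs of a set of size $q^{q\ell}$ are colored with $q\ge2$ colors, some $\ell$ elements have all their pairs of one color.

Suppose $K$ rows are kept. Split $[0,1]$ into $2m$ equal intervals, and color each pair of rows by the interval containing its inner product. This yields a crowd $Z$ of $2m$ kept rows. Let $R$ be the $m$ of them that were kept first. Put $A=A_{\mathcal P\vee[\bar R]}$, which has rank at most $a\rho^T$.

Summing Lemma A.1 over an orthonormal basis of the range of $A$ gives $\sum_{x\in Z}\|A(x-\bar Z)\|^2\le2a\rho^T$. So some $x\in Z\setminus R$ has

$$\|A(x-\bar Z)\|\le\sqrt{2a\rho^T/m}=\sqrt a/(2g).$$

The vector $\bar Z-\bar R$ has coefficients $\pm1/(2m)$ that sum to zero. By Lemma A.1 its norm is at most $1/\sqrt m\le\sqrt a/(2g)$. Each coordinate of $\bar R$ varies by at most $1/g$ on a cell of $[\bar R]$, so $\|A\bar R-\bar R\|\le\sqrt a/g$. Altogether,

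$$\|Ax-\bar R\|\le\|A(x-\bar Z)\|+\|A(\bar Z-\bar R)\|+\|A\bar R-\bar R\|\le2\sqrt a/g .$$

Thus $\bar R$ explains $x$. Since $R$ was kept before $x$, the row $x$ would not have been added, a contradiction. □

**Proof of Theorem 5.3.** A copy of depth $t$ has at most $\rho^{t-1}$ cells. By Proposition 5.2 it keeps fewer than $K$ rows, and so it starts at most $2K^m$ copies. The total number of kept rows is at most $K(2K^m)^T=\exp(O(Tm^3\log m))$, which is the stated bound.

Fix rows $y_1,\dots,y_k$ in stream order. Let round $(r,i)$ be the arrival of $y_i$ in pass $r$. We follow a path of copies, in which the copy of depth $t$ has partition $\mathcal P_{t-1}$ and is started before round $t$. The path begins at the initial copy.

In round $t$, the copy of depth $t$ reads $y_{i(t)}$. Let $v_t$ be the representative given by Proposition 5.2, and put $\mathcal P_t=\mathcal P_{t-1}\vee[v_t]$. If $t<T$, a copy with this partition was started when $v_t$ first appeared. That was before round $t+1$, so the path continues.

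Now draw a uniform column $e$. Let $X_i=y_i(e)$, and let $W_t$ be the cell of $[v_t]$ that contains $e$. Declare round $t$ crowded if $v_t$ is a crowd mean. In an uncrowded round, $v_t=y_{i(t)}$ is a kept row and $W_t$ determines $X_{i(t)}$. So this is a scenario, and its target law is the profile of $y_1,\dots,y_k$.

Viewed as a soft row, its forecast is $\pi_t=A_{\mathcal P_t}y_{i(t)}$. By (2) and Cauchy–Schwarz, the distance between $\pi_t(e,\cdot)$ and $v_t(e,\cdot)$, averaged over $e$, is at most $\frac{\sqrt a}2\|\pi_t-v_t\|\le a/g$.

A pool profile equals $P(u_1,\dots,u_k)$, where $u_b$ is $\pi_t$ for a decoy of round $t$, and is the kept row $y_i$ for a target $X_i$. Replacing each $\pi_t$ by $v_t$ moves this profile by at most $ka/g\le\delta/2$. Proposition 5.1 then gives $k$ distinct kept rows at a further distance of at most $\delta/2$. □

**A sampling fact.** Suppose a matrix has at most $n$ rows and $d'$ independent, identically distributed columns. Apply Hoeffding's inequality to each of the at most $n^k$ tuples of rows and each of the $2^{a^k}$ subsets of $\Sigma^k$. For a suitable $d'=O(\log n)$, with probability at least $0.99$ every tuple has a profile within $\delta$ of its expectation.

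**Proof of Theorem 3.2(a).** Choose $\delta$ with $\omega(\delta)\le\varepsilon/2$, and apply Theorem 5.3 to an optimal set. The resulting scenario has value at least $c$, so its pool value is at least $\theta_p(c)$. Hence some $k$ kept rows have value at least $\theta_p(c)-\varepsilon/2$.

For the randomized version, sample $O(\log n)$ columns with replacement and run the algorithm on those. By the sampling fact, with probability at least $0.99$ this changes every value $f(S)$ by at most $\varepsilon/2$. The memory holds the column indices and constantly many shortened rows with their positions. □

**Proof of Proposition 3.3.** Replace $W_t$ by $W'_t=(\lfloor g\pi_t(z)\rfloor)_{z\in\Sigma}$. In an uncrowded round this still determines the target. As $W'_{\le t}$ is a function of $W_{\le t}$, the new forecast is $\mathbb E[\pi_t\mid W'_{\le t}]$. This is within $1/g$ of $\pi_t$ in each coordinate. So each pool profile moves by at most $ka/(2g)\le\delta$. □

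### B. The lower bounds

**Proof of Proposition 6.1.** In this proof, $X$ and $W$ denote the variables of all $d$ columns together, and $D_t$ is the law of $X_{i(t)}$ given $W_{\le t}$.

A *stage-$r$ algorithm* uses $s$ bits, may consult $W_{\le(r-1)k}$ for free, and makes $p-r+1$ passes over $\sigma_r$. We convert it into a stage-$(r+1)$ algorithm with error $1/(100p)$. The conversion is the same in the planted and unplanted cases, and the analysis applies to each.

Fix the algorithm's tape. Let $z_1,\dots,z_L$ be the rows of $\sigma_{r+1}$, and let $J_\ell$ be the position of $z_\ell$ in its block. Let $M_\ell$ be the memory state after block $\ell$ of the first pass, with $M_0$ the initial state. Let $\Xi$ consist of $X$, $W$, $\sigma_{r+1}$ and all random positions used to build $\sigma_p,\dots,\sigma_r$.

*Step 1: the first pass learns almost nothing.* A *fresh* block of round $t$ is one in which every row is a new independent draw from $D_t$. In experiment $\ell$, for $0\le\ell\le L$, we run the first pass with its first $\ell$ blocks replaced by fresh ones.

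We compare experiments $\ell-1$ and $\ell$. Let $t$ be the round of block $\ell$. If $t$ is uncrowded, then $D_t$ is the point mass at $z_\ell$, and the two experiments coincide.

Otherwise, put $U=(W_{\le t},M_{<\ell})$. The earlier blocks are fresh and belong to rounds at most $t$. So $M_{<\ell}$ is independent of $\Xi$ given $W_{\le t}$. The row $z_\ell$ is either $X_{i(t)}$ or a decoy of a round $t'\ge t$ with the same index. By the tower rule, it has law $D_t$ given $U$. Hence, given $U$, the true block $B$ consists of $N_r$ independent draws from $D_t$ and is independent of $J_\ell$.

Take all conditional laws below in experiment $\ell-1$. Given $(\Xi,M_{<\ell})$, that experiment draws $M_\ell$ from its law given $(U,J_\ell,z_\ell)$. Experiment $\ell$ draws it from its law given $U$ alone. The Kullback–Leibler divergence between the two laws of $(\Xi,M_{\le\ell})$ is therefore

$$I(M_\ell;J_\ell,z_\ell\mid U)=\frac1{N_r}\sum_{j=1}^{N_r}I(M_\ell;B_j\mid U)\le\frac{I(M_\ell;B\mid U)}{N_r}\le\frac s{N_r}.$$

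The first inequality uses the conditional independence of the $B_j$.

Both experiments generate the later states from $(\Xi,M_\ell)$ by the same rule. By Pinsker's inequality and the triangle inequality, the laws of $(\Xi,M_{\le L})$ in experiments $0$ and $L$ are within $L\sqrt{s/N_r}=1/(100p)$.

*Step 2: removing the first pass.* In experiment $0$, the blocks are independent given $\Xi$. Conditioning also on $M_{\le L}$ imposes a separate constraint on each block, namely that it takes $M_{\ell-1}$ to $M_\ell$. So the blocks remain independent. The conditional law of block $\ell$ depends only on

$$(W_{\le rk},\,J_\ell,\,z_\ell,\,M_{\ell-1},\,M_\ell).$$

The new algorithm uses its tape and $W_{\le rk}$ to generate the positions $J_\ell$ and the states of experiment $L$. It then runs the remaining passes of the old algorithm, starting from $M_L$. On reading $z_\ell$, it expands this row into a block drawn from the conditional law above, or into a fixed block if that law is undefined.

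Each block has its own part of the tape, so the same expansion is recomputed in every pass. Only the old algorithm's state is stored. By Step 1, the joint law of $\Xi$ and the output changes by at most $1/(100p)$. If the output is a list of positions, we translate those of the form $J_\ell$ to $\ell$ and drop the others. This preserves the event that a hidden target is named.

*Step 3: conclusion.* After $p$ conversions the algorithm makes no pass. Its answer depends only on $W$ and the tape, and so has the same law in both cases. The total error is at most $0.01$ in each case, which proves the first claim.

For the second claim, make $p-1$ conversions and apply Step 1 once more. In experiment $L$, the output is independent of the positions of the hidden targets within their blocks. It names one of them with probability at most $k/N_p\le0.01$. Adding the error of $0.01$ gives the claim. □

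**Proof of Theorem 3.2(b).** Take a scenario with value at least $c$ and pool value at most $\theta_p(c)+\varepsilon/2$. Choose $\delta$ with $\omega(\delta)\le\varepsilon/2$.

We have $L_{p+1}=k$ and $L_r=O(sL_{r+1}^3)$, so $L_1=O(s^{(3^p-1)/2})$. Thus $L_1\le n$ whenever $s$ is at most a small constant times $n^{2/(3^p-1)}$.

Given the random positions, the columns of $\sigma_1$ are independent and identically distributed. All rows other than hidden targets are distinct members of the pool. By the sampling fact with $d=O(\log n)$, in each case the following hold with probability at least $0.99$:

- Every $k$-set without a hidden target has value at most $\theta_p(c)+\varepsilon$.
- In the planted case, $\mathrm{OPT}\ge c-\varepsilon$.

A correct distinguisher would therefore have acceptance probabilities that differ by at least $1/3-0.02$. A correct search algorithm would name a hidden target with probability at least $2/3-0.01$. Both contradict Proposition 6.1. □

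**Proof of Theorem 6.2.** Repeating a static scenario $p$ times, with no further disclosure, leaves its pool profiles unchanged. Hence $\theta_p\le\theta_\infty$.

Conversely, take a $p$-pass scenario. Say that pass $r$ *exposes* $i$ if $(r,i)$ is the first uncrowded round of index $i$. At least $p-k$ passes expose nothing. By the chain rule, one such pass $r$ has, in nats,

$$\sum_i I(X_i;W_{\le rk}\mid W_{\le(r-1)k})\le\frac{k\ln a}{p-k}.$$

Form the static scenario with the same targets and with disclosure $W_{\le(r-1)k}$. Let its uncrowded indices be those exposed before pass $r$. Their targets belong to both pools.

For every other index $i$, round $(r,i)$ is crowded. By Pinsker's and Jensen's inequalities, its forecast is at expected distance at most $\sqrt{k\ln a/(p-k)}$ from the static forecast. So every static pool profile is within $k$ times this distance of an original pool profile. This proves the first claim.

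For the second claim, take a static scenario with value at least $c$ and pool value at most $\theta_\infty(c)+\varepsilon/2$. It has $q\ge2$ crowded rounds, since otherwise the target law would be a pool profile.

We use the following result of [4]. Suppose $q$ players hold subsets of $[N]$ that are either pairwise disjoint, or disjoint apart from one element common to all. Deciding which holds with bounded error takes $\Omega(N/q^2)$ bits of communication.

Assign one player to each crowded index. With public coins, draw $W$ for $d=O(\log N)$ columns. Then draw $N$ target tuples $X^1,\dots,X^N$, independently given $W$. Player $i$ streams $X_i^u$ for each $u$ in their set, together with $k$ new decoys. The first player also streams the uncrowded targets.

If the sets are disjoint, the rows are distributed as distinct pool members. Otherwise the stream contains a full target tuple. The sampling fact gives the same gap as in the previous proof.

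The players simulate the algorithm with $O(qps)$ bits. They evaluate an output set with $O(\log N)$ further bits, and reduce the error by constantly many repetitions. Since the stream has $O(N)$ rows, $ps=\Omega(n)$. □

**Proof of Proposition 6.3.** Let $d=\lfloor1.01^k/6\rfloor$. Put $\Psi(P)=1-\max P(A)$, with the maximum over sets $A\subseteq\{0,1\}^k$ of size at most $d$. Define the 17-Lipschitz objective

$$\Phi(P)=\max\Big\{\max_{i<j}P[z_i\ne z_j],\ \min\{0.85,\,17\Psi(P)\}\Big\}.$$

Consider a scenario of value at least $0.95$. Some two of its targets differ with probability at least $0.95$. Let $Y_i$ be a decoy of round $(1,i)$, or $X_i$ if that round is uncrowded. If $\Pr[Y_i\ne X_i]\le0.05$ for all $i$, then $Y_1,\dots,Y_k$ have value at least $0.85$.

Otherwise, in some crowded round the forecast probability $\pi$ of the symbol 1 satisfies $\mathbb E[2\pi(1-\pi)]>0.05$. Then $\pi\in[0.01,0.99]$ with probability at least $0.06$. On that event, $k$ decoys of this round give any $d$ patterns a total probability of at most $d\cdot0.99^k\le1/6$. Their profile has $\Psi\ge0.05$, and hence value at least $0.85$. This shows $\theta_p(0.95)\ge0.85$.

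On data with $d$ columns, $\Psi$ vanishes. A random code provides $N+k$ words of length $d$, where $N=2^{\Omega(d)}$, with all pairwise relative distances in $[0.4,0.6]$. Given two subsets of $[N]$, the first player streams the $k$ spare words and the words indexed by the first set. The second player streams the complements of the words indexed by the second set.

Then $\mathrm{OPT}=1$ if the sets intersect, and $\mathrm{OPT}\le0.6$ otherwise. An output set can be evaluated with $O(kd)$ bits of communication. The disjointness bound gives $ps=\Omega(N)$. □

### C. The applications

**Proof of Proposition 4.1.** For a set $A$ of random variables, let $F(A)=\mathbb E\max_{Z\in A}Z$, with $F(\emptyset)=0$. This function is monotone and submodular. Define $Y_i$ as in the previous proof. Given $(W_{\le i},Y_{<i})$, both $X_i$ and $Y_i$ have law $\pi_i$. So they have the same marginal gain over $Y_{<i}$, and

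$$F(X)\le F(Y)+\sum_iF(X_i\mid Y_{<i})=2F(Y).$$

This proves $\alpha_1\ge1/2$.

For coverage, fix $h\in(0,1)$ and an integer $Q\ge2$. Let $G_1,\dots,G_p$ be independent with $\Pr[G_r=j]=h(1-h)^j$ for $j\ge0$, and put $B_r=\min(G_r,Q-1)$. Let $V_1$ be independent of these and uniform on $[k']$, where $k'=k-Q^p+1$. Put

$$V_{r+1}=V_r+B_rQ^{p-r},\qquad X_i=\mathbf 1[V_{p+1}=i].$$

These targets have value one.

Make every round crowded. In round $(r,i)$, put $j=\lfloor(i-V_r)/Q^{p-r}\rfloor$ and disclose $(V_1,B_{<r},\min(B_r,j))$. This determines all earlier disclosures. Let $\pi_{r,i}$ be the forecast probability that $X_i=1$, and let $\mathcal E$ be the event that all $G_r<Q-1$. On $\mathcal E$,

$$\pi_{r,i}=\mathbf 1[0\le j\le B_r]\cdot h\cdot\nu_r(i-V_r-jQ^{p-r}),$$

where $\nu_r$ is the law of $\sum_{r'>r}B_{r'}Q^{p-r'}$. For fixed $B$, this expression is at most $h$, depends only on $i-V_1$, and sums to $h(B_r+1)$ over all values of $i-V_1$. Its average over $V_1$ is therefore at most $h(B_r+1)/k'$.

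Take $k$ decoys, of which $y_r$ come from pass $r$, and put $\gamma_r=y_r/((1-h)k')$. We use $1-\pi\ge e^{-\pi/(1-h)}$ for $\pi\le h$, and then Jensen's inequality over $V_1$. The probability that all $k$ decoys are zero is at least

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_r e^{-\gamma_rh(G_r+1)}\Big]\ge\prod_r\frac{h}{e^{\gamma_rh}-1+h}-p(1-h)^{Q-1}.$$

Let $k\to\infty$, then $Q\to\infty$, then $h\to0$. Uniformly in the $y_r$, the right side is $\prod_r(1+y_r/k)^{-1}-o(1)$. By the AM–GM inequality, this product is at least $(1+1/p)^{-p}$. □

**Proof of Proposition 4.2.** In a static scenario, write the target vector as $X=u+w$ with $u=\mathbb E[X\mid W_1]$. Put $G=\mathbb E[uu^\top]$ and $H=\mathbb E[ww^\top]$, and let $D$ be the diagonal part of $H$. The targets have Gram matrix $G+H$. Choosing one pool member of each index gives Gram matrix $G+D$. We claim that for all positive semidefinite $G$ and $H$,

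$$\det(G+H)\le\mu_k\det(G+D).\tag{3}$$

By continuity and rescaling we may assume $D=I$, so that $\operatorname{tr}H=k$. Let $A=(G+I)^{-1/2}$, which is a contraction, and let $E$ be the positive part of $H-I$. Then

$$\frac{\det(G+H)}{\det(G+I)}=\det\big(I+A(H-I)A\big)\le\det(I+AEA)\le\det(I+E).$$

The last term is the product of the eigenvalues of $H$ that exceed one. If there are $q\ge1$ of them, this product is at most $(k/q)^q$. This proves (3), and so $\alpha_\infty\ge1/\mu_k$. Replacing $G$ by $G+\sigma^2I$ gives the claim about active sets.

For tightness, choose $q<k$ attaining $\mu_k$. By the Schur–Horn theorem, there is an orthogonal projection $\Pi$ of rank $q$ in $\mathbb R^k$ whose diagonal entries all equal $q/k$. Take independent, finitely supported, mean-zero vectors $u$ and $w$ with second moments $I-\Pi$ and $\eta\Pi$. Let $X=u+w$ and $W_1=u$, and make all rounds crowded. A common scaling puts the alphabet in $[-1,1]$ without changing any ratio.

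The targets have determinant $\eta^q$. Any $k$ decoys have Gram matrix $G'+(\eta q/k)I$, where $G'$ is positive semidefinite, has rank at most $k-q$, and has trace $k-q$. By the AM–GM inequality, their determinant is at most

$$(\eta q/k)^q(1+\eta q/k)^{k-q}.$$

Letting $\eta\to0$ shows that the infimum of $\alpha_\infty$ is at most $(q/k)^q=1/\mu_k$. □
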